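\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\pE}{\operatorname{\widetilde{\mathbb{E}}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\av}{\mathsf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse signal recovery from quadratic measurements:\\
The sample complexity barrier holds for every semidefinite relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
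An $s$-sparse vector in $\R^n$ is determined up to sign by about $s\log(n/s)$ Gaussian quadratic measurements, yet the known efficient methods need about $\min(s^2,n)$. We prove unconditionally that no small semidefinite relaxation closes this gap. Take any convex set that contains the sparse rank-one matrices and is described by a linear matrix inequality of size $N$, with arbitrary auxiliary variables. Given $m\lesssim\min(s^2,n)/\log^3(Nn)$ noiseless measurements, with high probability this set contains a matrix that fits every measurement exactly and annihilates the signal. Recovery from $s^{2-\epsilon}$ measurements therefore requires size $\exp(\Omega(s^{\epsilon/3}))$ when $s^2\le n\le\mathrm{poly}(s)$. We prove similar barriers for sum-of-squares relaxations, and for all semidefinite regularizers of sparse low-rank matrices and low-rank tensors. These results follow from a general theorem for problems with independent samples: a moment bound on the correlation between two planted distributions makes every pseudo-calibrated moment matrix of moderate size positive semidefinite, up to an exponentially small error. This establishes a form of the pseudo-calibration conjecture.
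\end{abstract}

\section{Introduction}
Many imaging systems record intensities and lose phases. The standard model for such data consists of the quadratic measurements
\begin{equation}\label{meas}
y_r=\ip{a_r}{x}^2,\qquad r=1,\dots,m,
\end{equation}
of an unknown signal $x\in\R^n$. Throughout, the $a_r$ are independent $\mathcal N(0,I_n)$ vectors and $\|x\|_2=1$. Measurements are expensive, so one would like prior knowledge about $x$ to reduce their number.

The basic example is a signal with at most $s$ nonzero entries. It is identifiable from order $s\log(en/s)$ measurements \cite{EM}. Soltanolkotabi \cite{Sol} showed that projected gradient descent also recovers it from this many, provided the iterations start close to $\pm x$. Without such a starting point, the best known guarantees for efficient algorithms require about $s^2$ measurements \cite{LV,CLM,CM}, or about $n$ if sparsity is ignored \cite{CL}. Whether this loss can be avoided is the question highlighted in \cite{Sol}.

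Convex relaxation is the natural candidate, since it needs no starting point and attains the optimal order for linear measurements. The relaxations that combine a trace norm with sparsity-promoting norms are known to need about $s^2$ measurements \cite{LV,OJFEH}. These results leave open that a better regularizer, a higher lifting, or some unfamiliar semidefinite program could succeed with far fewer.

We rule this out for every semidefinite relaxation of the signal class that has polynomial size, or even moderately exponential size. The measurements are exact, the signal is exactly sparse, and no complexity assumption is used. The reason turns out to be general, and it accounts for several other sample complexity barriers as well.

\section{Convex relaxations with arbitrary semidefinite constraints}
Let $\mathcal X$ be the class of structured unit vectors. The equations \eqref{meas} are linear in the matrix $xx^\top$. To exploit this, fix a convex set $\Kc$ of symmetric matrices that contains $zz^\top$ for every $z\in\mathcal X$, and solve
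\begin{equation}\label{prog}
\text{find }X\in\Kc\quad\text{subject to}\quad a_r^\top Xa_r=y_r,\quad r=1,\dots,m.
\end{equation}
A program that minimizes a convex regularizer $\Rc$ has $xx^\top$ as its unique solution exactly when \eqref{prog} does with $\Kc=\{X:\Rc(X)\le\Rc(xx^\top)\}$. This set contains every $zz^\top$ if $x$ maximizes $\Rc(zz^\top)$ over $\mathcal X$. So a lower bound for \eqref{prog} applies to any regularized program that is meant to work for all signals in the class.

The smallest choice of $\Kc$ is the convex hull of the matrices $zz^\top$. For sparse signals, optimizing over this hull is NP-hard. We are led to three questions.
\begin{itemize}
\item How does the required number of measurements depend on the size of the description of $\Kc$?
\item Does it help to derive further constraints from the measurements, as the sum-of-squares hierarchy does?
\item Which property of $\mathcal X$ creates the barrier?
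\end{itemize}

\section{Precise measures for computational and statistical resources}
We measure the cost of a relaxation by its semidefinite extension complexity.

\begin{definition}[Size]
A convex set has \emph{size at most $N$} if it is the image, under an affine map, of $\{Y\in\mathcal A:Y\succeq0\}$ for some affine space $\mathcal A$ of symmetric $N\times N$ matrices.
\end{definition}

No symmetry, conditioning or computability is required of the description. On the statistical side, what matters is how rarely two random structured signals are correlated.

\begin{definition}[Small random variable]
Let $m_*>0$ and let $d$ be a positive integer. A random variable $\xi$ is \emph{$(m_*,d)$-small} if
\[
\E|\xi|^j\le(j^2/m_*)^j\qquad\text{for all integers }1\le j\le144d^3 .
\]
\end{definition}

The number $m_*$ will be the location of the barrier, and $d$ will be of order $\log N$. The next lemma, proved in Appendix~\ref{app}, gives the examples we need.

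\begin{lemma}\label{overlap}
Let $z,z'$ be independent copies of a random unit vector and let $\rho=\ip z{z'}$.
\begin{enumerate}
\item[(i)] Let the support of $z$ be a uniform $s$-subset of $n'\ge\max(s,n/2)$ coordinates, and let $z$ be uniform on the unit sphere of that support. If $720d^3\le s$, then $\rho^2/(1-\rho^2)$ is $(\min(s^2,n)/10,\,d)$-small.
\item[(ii)] Let $z=u\otimes v$ with independent uniform unit vectors $u,v\in\R^q$. If $720d^3\le q$, then $\rho^2/(1-\rho^2)$ is $(q^2/4,\,d)$-small.
\item[(iii)] Let $z$ be a tensor product of $k\in\{3,4\}$ independent uniform unit vectors in $\R^p$. Then $\rho$ is $(p^{k/2},d)$-small for every $d$.
\end{enumerate}
\end{lemma}

Our general results are stated in the following setting.

\begin{definition}[Planted model]
A \emph{planted model} consists of a probability space $(\Omega,Q)$, a prior $\pi$ on a parameter $z$, and jointly measurable probability densities $L_z:\Omega\to[0,K]$ with respect to $Q$, where $K<\infty$. Its \emph{correlation} is the random variable
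\[
\chi=\E_{\omega\sim Q}[L_z(\omega)L_{z'}(\omega)]-1,\qquad z,z'\sim\pi\text{ independent}.
\]
Given independent samples $\omega_1,\dots,\omega_m\sim Q$, the \emph{pseudo-calibrated expectation} of degree $d$ is
\begin{equation}\label{pc}
\pE f=\E_{z\sim\pi}\Big[f(z)\sum_{S\subset[m],\ |S|\le d}\ \prod_{r\in S}\big(L_z(\omega_r)-1\big)\Big].
\end{equation}
\end{definition}

Without the restriction $|S|\le d$, this would be the unnormalized posterior expectation. The truncation, introduced in \cite{BHKKMP}, replaces the posterior by a signed measure.

\section{Examples of semidefinite relaxations}\label{examples}
The following examples indicate the scope of our results.
\begin{itemize}
\item \textbf{Combinations of norms.} The set $\{X\succeq0:\tr X\le1,\ \sum_{i,j}|X_{ij}|\le s\}$ has size $O(n^2)$. Polynomial size is retained if one adds polynomially many linear inequalities, or bounds on group, nuclear or spectral norms of polynomial-size linear images of $X$. It is also preserved by Minkowski sums and projections.
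\item \textbf{Sums of squares.} Let $\phi(z)$ be the rank-one matrix formed from the monomials of degree at most $t$ in $z$ and in its support indicators. The hierarchy seeks a normalized linear functional $\nu$ that respects the identities defining $\mathcal X$ and satisfies $\nu(\phi)\succeq0$. It also asks $\nu$ to annihilate $(\ip{a_r}z^2-y_r)\,q(z)$ for monomials $q$ of degree at most $2t-2$. These last conditions can be written as $\nu(G(\cdot,a_r,y_r))\succeq0$, where $G(z,a,y)$ is diagonal with entries
\[
\pm\frac{(\ip az^2-y)\,q(z)}{1+\|a\|_2^2+y}.
\]
Both $\phi$ and $G$ have dimension $n^{O(t)}$.
\end{itemize}

\section{Theoretical results for semidefinite relaxations}
The letters $c$ and $C$ denote positive numerical constants, which may differ between statements.

\subsection{Quadratic measurements}
Our first result settles the sample complexity of \eqref{prog} for sparse signals.

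\begin{theorem}\label{main}
Let $x\in\R^n$ be any unit $s$-sparse vector, with $s\le n/2$. Let $\Kc$ have size at most $N$ and contain $zz^\top$ for every unit $s$-sparse $z$. Assume
\[
s\le m\le c\,\frac{\min(s^2,n)}{\log^3(Nn)}.
\]
Then, with probability at least $1-Cm/\min(s^2,n)$, there is a matrix $X\in\Kc$ with
\begin{equation}\label{spurious}
a_r^\top Xa_r=y_r\ \text{ for all }r,\qquad\tr X=1,\qquad Xx=0 .
\end{equation}
\end{theorem}

The relaxation thus has an exact solution whose range is orthogonal to the signal. In particular it does not guarantee even the rough starting point required in \cite{Sol}. The assumption $m\ge s$ is harmless, since removing equations preserves solutions.

Programs of polynomial size succeed when $m\gtrsim s^2\log n$ \cite{LV} or $m\gtrsim n$ \cite{CL}. Hence the theorem is sharp up to logarithmic factors, and those simple programs are essentially the best ones of polynomial size. If $s^2\le n\le\mathrm{poly}(s)$ and $m=s^{2-\epsilon}$ with fixed $0<\epsilon\le1$, a successful relaxation must have size $\exp(\Omega(s^{\epsilon/3}))$.

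The next theorem allows any structure, and it also allows constraints that depend on the measurements.

\begin{theorem}\label{general}
Let $x\in\R^n$ be a unit vector and let $\pi$ be a distribution on unit vectors orthogonal to $x$. Put $\rho=\ip z{z'}$ for independent $z,z'\sim\pi$. Assume that $\rho^2/(1-\rho^2)$ is $(m_*,d)$-small and that
\[
d\ge C\log(Nmn),\qquad(m+d^2)d^3\le c\,m_* .
\]
Let $\Kc$ have size at most $N$. Each of the following holds with probability at least $1-Cm/m_*-e^{-cd}$.
\begin{enumerate}
\item[(a)] If $zz^\top\in\Kc$ for $\pi$-almost every $z$, then some $X\in\Kc$ obeys \eqref{spurious}.
\item[(b)] Fix a bounded measurable map $\phi$ with $\phi(z)\in\Kc$. Fix also a measurable symmetric $N\times N$ matrix $G(z,a,y)$, of operator norm at most one, with $G(z,a,y)\succeq-|\ip az^2-y|\,I$. Then there is a signed measure $\nu\ll\pi$ of total mass one such that
\[
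\int\phi\,d\nu\in\Kc\qquad\text{and}\qquad\int G(z,a_r,y_r)\,d\nu(z)\succeq-e^{-cd}I\quad\text{for all }r .
\]
\end{enumerate}
\end{theorem}

For sparse signals with $n\ge s^2$ and $m=s^{2-\epsilon}$, part (b) applies to the sum-of-squares hierarchy up to level $cs^{\epsilon/3}/\log n$. It gives a pseudo-solution that vanishes on the support of $x$. Positivity and the sparsity identities hold exactly, and the measurement identities hold up to $\exp(-cs^{\epsilon/3})$.

Part (a) also applies when $x=u_0\otimes v_0$ is a rank-one $p\times p$ matrix. Use Lemma~\ref{overlap}(ii) with $u\perp u_0$ and $v\perp v_0$. Relaxations of polynomial size then need order $p^2/\log^3p$ quadratic measurements. Up to logarithms, they gain nothing from the rank constraint.

\subsection{Linear measurements}
For linear Gaussian measurements, the sample complexity of a convex regularizer $\Rc$ at $x$ is governed by \cite{CRPW,ALMT}
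\[
m_0(\Rc,x)=\Big(\E\sup_{u\in\mathcal C,\ \|u\|_2\le1}\ip gu\Big)^2,\qquad g\sim\mathcal N(0,I_n),
\]
where $\mathcal C$ is the cone generated by $\{h:\Rc(x+h)\le\Rc(x)\}$. The local theory of \cite{Sol} uses the same quantity. We bound it from below for all semidefinite regularizers at once.

\begin{theorem}\label{width}
Let $\pi$ be a distribution on unit vectors of $\R^n$ for which $\ip z{z'}$ is $(m_*,d)$-small. Let $x$ be a unit vector. Assume that $\{v:\Rc(v)\le\Rc(x)\}$ has size at most $N$ and contains the support of $\pi$. If $d\ge C\log(2Nn)$ and $m_*\ge Cd^5$, then
\[
m_0(\Rc,x)\ge c\,m_*/d^3 .
\]
\end{theorem}

Take $x$ to maximize $\Rc$ over the structured class, and let $N$ be polynomial. Apply Lemma~\ref{overlap}(i) to the matrices $zz^\top$, whose inner products are $\rho^2$. Up to logarithmic factors, sparse rank-one $n\times n$ matrices then need $\min(s^2,n)$ linear measurements, although they have only $s$ parameters. By Lemma~\ref{overlap}(iii), rank-one tensors of order three and four need $p^{3/2}$ and $p^2$, although they have $O(p)$ parameters.

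\subsection{Positivity of pseudo-calibration}
All of the above rests on the next theorem. For a symmetric matrix $M$, write $\lambda_-(M)=\max(0,-\lambda_{\min}(M))$.

\begin{theorem}\label{pos}
Consider a planted model whose correlation is $(m_*,d)$-small, and assume
\[
d\ge\log N,\qquad(m+d^2)d^3\le10^{-7}m_* .
\]
For every measurable family of $N\times N$ matrices $Z(z)\succeq0$ with $\|Z(z)\|_F\le1$,
\[
\E\,\lambda_-\big(\pE Z\big)\le14\,d\,e^{-d}.
\]
\end{theorem}

The entries of $Z$ are arbitrary functions of $z$, and only the dimension of $Z$ matters. This is why the theorem covers every relaxation. We use it in the following form.

\begin{theorem}\label{fool}
There are numerical constants $c_1\ge4$ and $c_2>0$ with the following property. Consider a planted model whose correlation is $(m_*,d)$-small, and assume
\[
d\ge c_1\log(2NKm),\qquad(m+d^2)d^3\le c_2m_* .
\]
Let $\phi$ be a bounded measurable map from parameters into a set $\Kc$ of size at most $N$. Let $G(z,\omega)$ be a measurable symmetric matrix of dimension at most $N$ and operator norm at most one, with $G(z,\omega)\succeq0$ whenever $L_z(\omega)>0$. Then, with probability at least $1-256m/m_*-e^{-d/4}$, there is a signed measure $\nu\ll\pi$ of total mass one such that
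\[
\int\phi\,d\nu\in\Kc\qquad\text{and}\qquad\int G(z,\omega_r)\,d\nu(z)\succeq-e^{-d/4}I\quad\text{for all }r\le m.
\]
\end{theorem}

We record one consequence outside signal recovery. A system of parity equations $z_{i_r}z_{j_r}z_{k_r}=b_r$ in $z\in\{\pm1\}^n$ defines the objective $\frac1{2m}\sum_r(1+b_rv_{i_rj_rk_r})$ on tensors $v$. At $v=z^{\otimes3}$ this is the fraction of equations that $z$ satisfies.

\begin{corollary}\label{xor}
For each $\epsilon>0$ there is $c_\epsilon>0$ such that the following holds for all large $n$. Let $\Kc$ contain every $z^{\otimes3}$, $z\in\{\pm1\}^n$, and have size at most $\exp(c_\epsilon n^{1/6})$. Then some system has true optimum at most $\frac12+\epsilon$ and optimum at least $1-\epsilon$ over $\Kc$.
\end{corollary}

\section{Discussion and prior art}
The $s^2$ barrier for particular convex programs is due to Li and Voroninski \cite{LV} and to Oymak et al.\ \cite{OJFEH}. Mu et al.\ \cite{MHWG} proved a related result for tensors. These papers analyze combinations of specified norms. Theorems~\ref{main} and~\ref{width} place no restriction on the form of the relaxation.

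There is other evidence that sparse phase retrieval is hard. Fan et al.\ \cite{FLWY} gave statistical query lower bounds. Brennan and Bresler \cite{BB} and Lou, Bresler and Pananjady \cite{LBP} gave average-case reductions for noisy measurements, conditional on conjectures of planted clique type. Arpino and Venkataramanan \cite{AV} gave evidence from low-degree polynomials that includes the noiseless case. Low-degree calculations do not by themselves exclude other algorithms, and their predictions can fail \cite{JV}.

Pseudo-calibration was introduced by Barak et al.\ \cite{BHKKMP}. The conjecture that low-degree indistinguishability makes it succeed was developed in \cite{HKPRSS,RSS}. Hopkins et al.\ \cite{HKPRSS} used duality and subsampling to pass from sums of squares to spectral algorithms with low-degree entries. Positivity itself has been established through detailed analyses of the moment matrix, for instance for planted clique \cite{BHKKMP} and for sparse and tensor PCA \cite{PR}. To our knowledge, Theorem~\ref{pos} is the first to derive it from a scalar moment condition alone. Conditions of this kind, and degree counted in samples, appear in the comparison of statistical queries with low-degree tests by Brennan et al.\ \cite{BBHLS}.

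For semidefinite programs of arbitrary form, the closest work is that of Lee, Raghavendra and Steurer \cite{LRS}. We take from them the idea that matrix entropy controls approximation by low-degree squares. Their size lower bounds for approximating constraint satisfaction problems are of the form $n^{\Omega(\log n/\log\log n)}$, which Corollary~\ref{xor} raises to $\exp(\Omega(n^{1/6}))$. Bounds of the latter type were obtained for \emph{linear} programs by Kothari, Meka and Raghavendra \cite{KMR}, using decompositions with very small error. Brown-Cohen and Raghavendra \cite{BR} combined such decompositions with pseudo-calibration, again for linear programs. Our new step is Lemma~\ref{peel}. Averaging over subsamples lets us remove a nearly low-degree square from a matrix-valued function while keeping the remainder positive semidefinite. The step can then be repeated until the remainder is exponentially small.

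The results have limits. They are not lower bounds against all polynomial-time algorithms. The set $\Kc$ is fixed before the data are seen, and each additional constraint depends on a single measurement. We show that the relaxation has a spurious solution, which does not exclude every data-dependent rule for choosing among its solutions. Finally, we do not expect the exponent $1/3$ to be optimal: the calculations in \cite{AV} suggest that $\log N$ must be about $s^2/m$.

\section{Proofs}
The plan is as follows. A negative eigenvalue of $\pE Z$ is witnessed by a positive semidefinite test matrix that depends on the samples. A low-degree square cannot be such a witness, because the pseudo-calibrated and planted expectations nearly agree on it. We show that every test matrix is equivalent to a short sum of nearly low-degree squares.

\subsection{Orthogonal decompositions and subsample averages}
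In Sections 7.1--7.4, functions $f:\Omega^k\to\R^{N\times N}$ are bounded and measurable, and samples have law $Q$. Put
\[
\|f\|^2=\E\|f\|_F^2,\qquad\|f\|_\infty=\sup\|f\|_F .
\]
Call $f$ \emph{exchangeable} if it is invariant under permutations of its arguments.

Let $\av_r$ integrate out $\omega_r$ and let $\partial_r=\mathrm{Id}-\av_r$. Write $\av_A$ and $\partial_A$ for the products of these operators over $r\in A$. They are commuting orthogonal projections, and they are also defined pointwise. The Efron--Stein components $f_S=\partial_S\av_{S^c}f$ are orthogonal and sum to $f$. Put $f_{=i}=\sum_{|S|=i}f_S$ and $f_{\le D}=\sum_{i\le D}f_{=i}$. If $f$ is exchangeable and $|A|=a$, then
\begin{equation}\label{infl}
\|\partial_Af\|^2=\sum_{S\supset A}\|f_S\|^2=\sum_i\frac{\binom ia}{\binom ka}\|f_{=i}\|^2\le\sum_i\Big(\frac ik\Big)^a\|f_{=i}\|^2 .
\end{equation}

For exchangeable $f$ on $\Omega^k$ and $k'\ge k$, define the exchangeable function
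\[
Uf(\omega_1,\dots,\omega_{k'})=\E_I f(\omega_I),
\]
where $I$ is a uniform $k$-subset of $[k']$. A fixed $i$-set lies in $I$ with probability $\binom ki/\binom{k'}i$. So each of the $\binom{k'}i$ level-$i$ components of $Uf$ is this multiple of a level-$i$ component of $f$. Therefore
\begin{equation}\label{damp}
\|(Uf)_{=i}\|^2=\frac{\binom ki}{\binom{k'}i}\|f_{=i}\|^2\le\Big(\frac k{k'}\Big)^i\|f_{=i}\|^2 .
\end{equation}
Let $\Lc$ be a real functional defined on functions of any number of samples. We call it \emph{consistent} if it is linear for each number of samples and $\Lc(Uf)=\Lc(f)$ for all exchangeable $f$ and all $k'$.

\subsection{Peeling off squares}
For $F\succeq0$ define the mass $\mu(F)=\E\tr F$ and the entropy $\Ent(F)=\E\tr(F\log F)$. The operator $U$ preserves mass. If $\tr F\le1$ everywhere, then
\begin{equation}\label{entrange}
-\mu(F)\log\frac N{\mu(F)}\le\Ent(F)\le0 .
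\end{equation}
The lower bound is Jensen's inequality for $t\log t$, applied to a random eigenvalue of $F$.

\begin{lemma}\label{onestep}
Let $F\succeq0$ be exchangeable and put $W=U(F^{1/2})$. Then $UF-W^2\succeq0$ and
\[
\mu(UF-W^2)\le\Ent(F)-\Ent(UF).
\]
\end{lemma}
\begin{proof}
We use a standard inequality. If $A,B\succeq0$ and the range of $A$ lies in that of $B$, then
\begin{equation}\label{klein}
\|A^{1/2}-B^{1/2}\|_F^2\le\tr(A\log A-A\log B-A+B).
\end{equation}
To see this, take eigenpairs $(\alpha_i,u_i)$ of $A$ and $(\beta_j,v_j)$ of $B$. Each side is the sum over $i,j$ of $\ip{u_i}{v_j}^2$ times the corresponding scalar expression in $(\alpha_i,\beta_j)$. The scalar inequality follows from $\alpha\log(\alpha/\beta)=-2\alpha\log\sqrt{\beta/\alpha}\ge2\alpha-2\sqrt{\alpha\beta}$.

Now fix the $k'$ samples and write $V_I=F(\omega_I)^{1/2}$, so that $W=\E_IV_I$. Then
\[
UF-W^2=\E_I(V_I-W)^2\succeq0 .
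\]
The mean minimizes mean squared distance. Together with \eqref{klein} and $\E_IF(\omega_I)=UF$, this gives
\[
\tr(UF-W^2)\le\E_I\|V_I-(UF)^{1/2}\|_F^2\le\E_I\tr\big(F(\omega_I)\log F(\omega_I)\big)-\tr(UF\log UF).
\]
Take the expectation over the samples.
\end{proof}

\begin{lemma}\label{peel}
Let $d\ge\log N$ and $T=18d^2$. Let $F\succeq0$ be exchangeable on $\Omega^m$, with $m\ge1$ and $\tr F\le1$. There are exchangeable functions $W_1,\dots,W_q$ and $R$, with $q\le3d$, each taking symmetric matrix values and having at most $2(m+T)$ arguments, such that
\begin{equation}\label{smooth}
\|W_l\|_\infty\le1,\qquad\sum_ie^{i/(2T)}\|(W_l)_{=i}\|^2\le1,\qquad\|R\|\le e^{-d},
\end{equation}
and such that every consistent functional obeys
\[
\Lc(F)=\sum_{l=1}^q\Lc(W_l^2)+\Lc(R).
\]
\end{lemma}
\begin{proof}
Put $\Delta=\lceil m/T\rceil$. First apply $U$ to reach $T\Delta\le m+T$ samples. From then on, a \emph{step} is an application of $U$ that adds $\Delta$ samples.

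We proceed in rounds, maintaining an exchangeable function $H\succeq0$ with $\tr H\le1$. Let $\mu$ be its mass at the start of a round. If $\mu\le e^{-2d}$, stop and set $R=H$. In this case $\|R\|^2\le\E(\tr H)^2\le\mu\le e^{-2d}$.

Otherwise $\log(N/\mu)\le3d$. By \eqref{entrange}, the entropy can fall by at most $3d\mu$ during the next $6d$ steps. So one of these steps, say from $H'$ to $UH'$, lowers it by at most $\mu/2$. End the round at that step. Record $W=U(H'^{1/2})$ and replace $H$ by $UH'-W^2$. By Lemma~\ref{onestep}, the new function is positive semidefinite and has mass at most $\mu/2$. Its trace is still at most one. Consistency gives
\[
\Lc(H)=\Lc(UH')=\Lc(W^2)+\Lc(UH'-W^2).
\]

Since $2^{-3d}\le e^{-2d}$, there are at most $3d$ rounds, and hence at most $T$ steps. The number of samples never exceeds $2T\Delta$. Every step therefore has $k/k'\le1-1/(2T)\le e^{-1/(2T)}$. Finally, $\|H'^{1/2}\|_F^2=\tr H'\le1$ everywhere. This gives $\|W\|_\infty\le1$, and \eqref{damp} gives the middle bound in \eqref{smooth}.
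\end{proof}

\subsection{Components of a product}
We shall truncate each $W_l$ to low degree. Truncation destroys the uniform bound, and the next lemma replaces it.

\begin{lemma}\label{product}
Let $W$ and $f$ be exchangeable on $\Omega^k$, with $\|W\|_\infty\le1$. Let $D\ge1$ and $j\ge0$ be integers. Assume that
\[
\sum_ii^a\|f_{=i}\|^2\le\theta^2D^a\qquad\text{for }a=0,1,\dots,j .
\]
Then $\|(W_{\le D}f)_S\|\le\theta\,(16D/k)^{j/2}$ for every $S$ with $|S|=j$.
\end{lemma}
\begin{proof}
Write $g=W_{\le D}$. For $A,B\subset S$ put $f^A=\partial_A\av_{S\setminus A}f$ and $g^B=\partial_B\av_{S\setminus B}g$. Then $f=\sum_Af^A$ and $g=\sum_Bg^B$. The operator $\partial_S$ annihilates any function that does not depend on some sample in $S$. Hence
\begin{equation}\label{expand}
(gf)_S=\sum_{A\cup B=S}\partial_S\av_{S^c}[g^Bf^A].
\end{equation}
Fix $A$ and $B$, and let $J=A\cap B$. Define $\alpha(\omega_A)=\av_{S^c}\|f^A\|_F^2$ and $\beta(\omega_B)=\av_{S^c}\|g^B\|_F^2$. By Cauchy--Schwarz, the squared norm of the corresponding term of \eqref{expand} is at most
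\[
\E[\alpha\beta]\le\E\alpha\cdot\sup_{\omega_J}\av_{B\setminus A}\beta .
\]
By \eqref{infl} and the hypothesis, $\E\alpha\le\|\partial_Af\|^2\le\theta^2(D/k)^{|A|}$.

For the second factor, fix $\omega_J$ and let $h=(\partial_Jg)(\omega_J,\cdot)$. This is an exchangeable function of the other $k-|J|$ samples. It is the truncation of $(\partial_JW)(\omega_J,\cdot)$ to degree $D-|J|$, and it vanishes if $|J|>D$. Truncation is an orthogonal projection, so $\|h\|\le\|\partial_JW\|_\infty\le2^{|J|}$. Every positive level $i$ of $h$ obeys $i/(k-|J|)\le(i+|J|)/k\le D/k$. Applying \eqref{infl} to $h$ gives
\[
\av_{B\setminus A}\beta\le\|\partial_{B\setminus A}h\|^2\le4^{|J|}(D/k)^{|B\setminus A|}.
\]
Since $|A|+|B\setminus A|=j$, the term has norm at most $2^{|J|}\theta(D/k)^{j/2}$. To finish, use $\sum_{A\cup B=S}2^{|A\cap B|}=4^j$.
\end{proof}

\subsection{Positivity (Proof of Theorem~\ref{pos})}
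The case $m=0$ is trivial, so let $m\ge1$. Put $T=18d^2$ and $D=4dT=72d^3$. Every number of samples $k$ used below obeys $k\le2(m+T)\le36(m+d^2)$. The hypothesis therefore gives
\begin{equation}\label{room}
16e^4kD\le m_* .
\end{equation}
For $F$ on $\Omega^k$ and $S\subset[k]$, define
\[
\Lambda_S=\E_z\Big[Z(z)\prod_{r\in S}(L_z(\omega_r)-1)\Big],\qquad
\Lc_j(F)=\sum_{|S|=j}\E\ip{\Lambda_S}F,\qquad\Lc=\sum_{j=0}^d\Lc_j ,
\]
with the Frobenius inner product. The function $\Lambda_S$ is its own $S$-component, so $\E\ip{\Lambda_S}F=\E\ip{\Lambda_S}{F_S}$. In particular $\E\ip{\Lambda_S}{F(\omega_I)}=0$ unless $S\subset I$. It follows that $\Lc$ is consistent. Summing over all levels gives the true planted expectation:
\begin{equation}\label{planted}
\sum_{j\ge0}\Lc_j(F)=\E_z\E\Big[\ip{Z(z)}F\prod_{r\le k}L_z(\omega_r)\Big]\ge0\qquad\text{whenever }F\succeq0 .
\end{equation}

\paragraph{Bounds on single levels.}
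Let $|S|=j$ with $1\le j\le2D$. Independence of the samples gives
\[
\|\Lambda_S\|^2=\E_{z,z'}\big[\ip{Z(z)}{Z(z')}\chi^j\big]\le(j^2/m_*)^j .
\]
Using orthogonality, $\binom kj\le(ek/j)^j$ and \eqref{room}, we obtain
\begin{equation}\label{level}
\Big\|\sum_{|S|=j}\Lambda_S\Big\|\le\Big(\frac{ekj}{m_*}\Big)^{j/2}\le e^{-j},
\qquad\text{and so}\qquad|\Lc_j(F)|\le e^{-j}\|F\| .
\end{equation}
This step did not use $Z\succeq0$. If $W$ and $f$ are as in Lemma~\ref{product}, then also
\begin{equation}\label{levelprod}
|\Lc_j(W_{\le D}f)|\le\Big(\frac{ek}j\Big)^j\Big(\frac{j^2}{m_*}\Big)^{j/2}\theta\Big(\frac{16D}k\Big)^{j/2}
=\theta\Big(\frac{16e^2kD}{m_*}\Big)^{j/2}\le\theta e^{-j}.
\end{equation}
The final bounds in \eqref{level} and \eqref{levelprod} hold for $j=0$ as well, since $\|\Lambda_\emptyset\|\le1$.

\paragraph{One square.}
Let $W$ be one of the functions $W_l$ in Lemma~\ref{peel}. Put $g=W_{\le D}$ and $f=W-g$. The function $g^2$ is positive semidefinite and has no component above level $2D$. Apply \eqref{planted}, and then \eqref{levelprod} with second factor $g$ and $\theta=1$. This gives
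\[
\Lc(g^2)\ge-\sum_{d<j\le2D}|\Lc_j(g^2)|\ge-0.6\,e^{-d}.
\]
For $a\le d$, the function $i\mapsto i^ae^{-i/(2T)}$ is decreasing on $i\ge D$. Hence \eqref{smooth} gives
\[
\sum_ii^a\|f_{=i}\|^2\le D^ae^{-D/(2T)}=D^ae^{-2d}.
\]
So \eqref{levelprod} applies to $gf$ with $\theta=e^{-d}$ for every $j\le d$. Also $\|fW\|\le\|f\|\le e^{-d}$, and we apply \eqref{level} to $fW$. Since $W^2-g^2=fW+gf$,
\[
|\Lc(W^2)-\Lc(g^2)|\le2e^{-d}\sum_{j\ge0}e^{-j}\le3.2\,e^{-d}.
\]
We conclude that $\Lc(W^2)\ge-4e^{-d}$.

\paragraph{An arbitrary test matrix.}
When $\pE Z$ has a negative eigenvalue, let $F$ be the projection onto its lowest eigenspace, divided by the rank. Otherwise let $F=0$. Then $F$ is exchangeable, $F\succeq0$, $\tr F\le1$, and
\[
\Lc(F)=\E\ip{\pE Z}F=-\E\lambda_-(\pE Z).
\]
Apply Lemma~\ref{peel}. By \eqref{level}, $|\Lc(R)|\le2e^{-d}$. Therefore $\Lc(F)\ge-(12d+2)e^{-d}\ge-14de^{-d}$. \qed

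\subsection{From positivity to feasible points (Proof of Theorem~\ref{fool})}
Write $\Kc=\mathcal P(\{Y\in\mathcal A:Y\succeq0\})$ with $\mathcal P$ affine. Let $Y_z$ be the preimage of $\phi(z)$ in this set with the least Frobenius norm. It is a semialgebraic function of $\phi(z)$, and so it is measurable.

We first normalize these matrices. Let $\pi'$ be $\pi$ conditioned on an event of probability at least $1/2$ on which $Y_z$ is bounded. Put $\bar Y=\E_{\pi'}Y_z$. Under $\pi'$, the range of $Y_z$ almost surely lies in that of $\bar Y$. Using the pseudo-inverse, set
\[
Z(z)=\bar Y^{-1/2}Y_z\bar Y^{-1/2},\qquad\text{so that}\qquad Y_z=\bar Y^{1/2}Z(z)\bar Y^{1/2}\quad\text{and}\quad\E_{\pi'}\tr Z\le N .
\]
Let $\pi''$ be $\pi'$ conditioned on $\tr Z\le2N$. By Markov's inequality, $\pi''\le4\pi$. The correlation under $\pi''$ is therefore $(m_*/16,d)$-small. Take $c_2=10^{-7}/16$, and let $\pE$ be \eqref{pc} for the prior $\pi''$. We need three estimates.

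First, Theorem~\ref{pos} gives $\E\lambda_-(\pE Z)\le28Nde^{-d}$.

Second, fix $r$. Let $p_j(z)$ be the sum of $\prod_{l\in S}(L_z(\omega_l)-1)$ over the $j$-subsets $S$ of $[m]\setminus\{r\}$. The weight in \eqref{pc} equals
\[
L_z(\omega_r)\sum_{j\le d}p_j(z)-(L_z(\omega_r)-1)\,p_d(z).
\]
Condition on $\omega_r$. The matrix $L_z(\omega_r)G(z,\omega_r)$ is positive semidefinite for every $z$, and its Frobenius norm is at most $K\sqrt N$. Apply Theorem~\ref{pos}, with the other $m-1$ samples, to the first term. Apply the first bound in \eqref{level} to the second term. Together they give
\[
\E\lambda_-\big(\pE G(\cdot,\omega_r)\big)\le15K\sqrt N\,de^{-d}.
\]

Third, $\pE1$ has mean one. By \eqref{level}, its variance is at most
\[
\sum_{j=1}^d\Big(\frac{16emj}{m_*}\Big)^j\le\frac{16em}{m_*}\sum_{j\ge1}je^{-2(j-1)}\le\frac{64m}{m_*}.
\]

Put $\gamma=e^{-d/2}$. By the Markov and Chebyshev inequalities, the bounds
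\[
\pE Z\succeq-\gamma I,\qquad\pE G(\cdot,\omega_r)\succeq-\gamma I\ \text{ for all }r,\qquad\pE1\ge\tfrac12
\]
hold except with probability $43NKmde^{-d/2}+256m/m_*$. The first term is at most $e^{-d/4}$ when $c_1$ is large. When the bounds hold, define $\nu$ by
\[
\int f\,d\nu=\frac{\pE f+\gamma\E_{\pi'}f}{\pE1+\gamma}.
\]
This signed measure has mass one, so $\int Y_z\,d\nu\in\mathcal A$. Since $\pE Y_z\succeq-\gamma\bar Y$, this matrix is also positive semidefinite. Applying $\mathcal P$ shows that $\int\phi\,d\nu\in\Kc$. Finally, $\int G(z,\omega_r)\,d\nu\succeq-4\gamma I\succeq-e^{-d/4}I$. \qed

\subsection{Quadratic measurements (Proofs of Theorems~\ref{general} and~\ref{main})}
\subsubsection{Proof of Theorem~\ref{general}(b)}
Put $\delta=e^{-d/(6c_1)}$ and $K=\lceil\delta^{-3}\rceil$. Then $d\ge c_1\log(2NKm)$ when $C$ is large. Divide $[0,\infty)$ into $K$ intervals, called bins, each of probability $1/K$ under the $\chi^2_1$ law. Take $\omega=a$ and $Q=\mathcal N(0,I_n)$, and define
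\[
L_z(a)=K\cdot\mathbf 1\{\ip az^2\text{ and }\ip ax^2\text{ lie in the same bin}\}.
\]
Since $z\perp x$, the two inner products are independent, and $L_z$ is a probability density.

We next bound the correlation. Let $\psi_i(t)$ be $\sqrt K$ times the indicator that $t^2$ lies in bin $i$. These functions are even and orthonormal under the standard Gaussian law. Let $h_l$ be the orthonormal Hermite polynomials. Integrating out $\ip ax$ gives
\[
1+\chi=\sum_i\E\psi_i(\ip az)\psi_i(\ip a{z'})=\sum_{l\ge0}\rho^l\sum_i\ip{\psi_i}{h_l}^2 .
\]
The inner sum equals one for $l=0$ and vanishes for odd $l$. By Bessel's inequality it never exceeds one. Thus $0\le\chi\le\rho^2/(1-\rho^2)$, and $\chi$ is $(m_*,d)$-small.

Call $a$ \emph{good} if the bin containing $\ip ax^2$ has length at most $\delta$. At most $\delta^{-2}+1$ longer bins meet $[0,1/\delta]$. Also, $\ip ax^2>1/\delta$ has probability at most $\delta$. So $a$ is good with probability at least $1-3\delta$. The matrix
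\[
G'(z,a)=\tfrac12\,\mathbf 1\{a\text{ is good}\}\,\big(G(z,a,\ip ax^2)+\delta I\big)
\]
has operator norm at most one, and it is positive semidefinite whenever $L_z(a)>0$. Apply Theorem~\ref{fool} to $\phi$ and $G'$. Except with probability $256m/m_*+e^{-d/4}+3m\delta$, its conclusion holds and every $a_r$ is good. Then $\int\phi\,d\nu\in\Kc$ and
\begin{equation}\label{approx}
\int G(z,a_r,y_r)\,d\nu\succeq-(2e^{-d/4}+\delta)I\succeq-3\delta I\qquad\text{for all }r .
\end{equation}
Since $d\ge C\log(Nmn)$, this proves (b). \qed

\subsubsection{Proof of Theorem~\ref{general}(a)}
We may assume $N\ge2$. Use \eqref{approx} with $\phi(z)=zz^\top$ and
\[
G(z,a,y)=\frac{\ip az^2-y}{1+\|a\|_2^2+y}\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
The matrix $X'=\int zz^\top d\nu$ lies in $\Kc_0=\{X\in\Kc:\tr X=1,\ Xx=0\}$, and
\[
|a_r^\top X'a_r-y_r|\le3\delta(1+2\|a_r\|_2^2).
\]
Put $\eta=\sqrt\delta$. By Markov's inequality, all these errors are at most $\eta$ except with probability $9mn\eta$.

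It remains to make the fit exact. Consider the convex sets
\[
\Yc=\{(a_r^\top Xa_r)_{r\le m}:X\in\Kc_0\},\qquad\Yc'=\Yc+[-\eta,\eta]^m .
\]
They depend only on the projections of the $a_r$ onto $x^\perp$, so they are independent of $y$. We have shown that $y\in\Yc'$ with high probability.

Suppose $y\in\Yc'\setminus\Yc$. There is then a vector $b\ne0$ with $\ip bv\le\ip by$ for all $v\in\Yc$. Choose $r$ with $|b_r|$ maximal, and put $y'=y+2m\eta\operatorname{sgn}(b_r)e_r$. Then $\ip b{y'}\ge\ip by+2\eta\|b\|_1$, so $y'\notin\Yc'$. Thus $y_r$ lies in the interval
\[
\{t:(y_1,\dots,y_{r-1},t,y_{r+1},\dots,y_m)\in\Yc'\},
\]
within $2m\eta$ of one of its endpoints. This interval is independent of $y_r$. A $\chi_1^2$ variable falls in any fixed interval of length $\ell$ with probability at most $\sqrt\ell$. A union bound over $r$ and the two endpoints gives
\[
\mathbb P(y\in\Yc'\setminus\Yc)\le2m\sqrt{2m\eta}.
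\]
Since $d\ge C\log(Nmn)$, the failure probabilities other than $256m/m_*$ sum to at most $e^{-cd}$. Outside these events $y\in\Yc$, which is the claim. \qed

\subsubsection{Proof of Theorem~\ref{main}}
Take the prior of Lemma~\ref{overlap}(i) on $n-s$ coordinates outside the support of $x$. Put $m_*=\min(s^2,n)/10$ and $d=\lceil C'\log(Nn)\rceil$, with $C'$ a large constant. Choose the constant $c$ in Theorem~\ref{main} small in terms of $C'$. Then $m\le n$, and $md^3$ is at most a small multiple of $m_*$. Since $m\ge s$, it follows that $720d^3\le s$ and $d^2\le m$. So Lemma~\ref{overlap}(i) and Theorem~\ref{general}(a) apply. The exponentially small term in the failure probability is at most $1/n$, and it is absorbed into $Cm/\min(s^2,n)$. \qed

\subsection{Linear measurements and parities}
\begin{proof}[Proof of Theorem~\ref{width}]
Let $\Kc$ be the intersection of $\{v:\Rc(v)\le\Rc(x)\}$ with the Euclidean unit ball. By the Schur complement, it has size at most $N+n+1$. Take $Q=\mathcal N(0,I_n)$ and
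\[
L_z(a)=\frac{\mathbf 1\{\ip az\ge1\}}{\mathbb P(\mathcal N(0,1)\ge1)}\le7,\qquad
G(z,a)=\frac{\ip az-1}{1+\|a\|_2},\qquad\phi(z)=z .
\]
With $\rho=\ip z{z'}$, the Hermite expansion gives $|\chi|\le\operatorname{Var}(L_z)|\rho|\le6|\rho|$. So $\chi$ is $(m_*/6,d)$-small.

Let $m=\lfloor c'm_*/d^3\rfloor$, with $c'$ a small constant. For large $C$ we have $m\ge d^2\ge64$. Also $1/n\le\E\rho^2\le16/m_*^2$, so $m\le4\sqrt n$. Theorem~\ref{fool} therefore applies. With probability at least $1/2$, it gives $v\in\Kc$ such that
\[
\ip{a_r}v\ge1-e^{-d/4}(1+\|a_r\|_2)\ge\tfrac12\qquad\text{for all }r .
\]
The last inequality uses Markov's inequality for $\|a_r\|_2$ and the bound $d\ge C\log(2n)$.

The vector $g=m^{-1/2}\sum_ra_r$ is standard Gaussian. The vector $u=(v-x)/2$ lies in $\mathcal C$ and has norm at most one, and $\ip gu\ge\sqrt m/4-|\ip gx|/2$. The supremum defining $m_0$ is always nonnegative. Hence $\sqrt{m_0}\ge\sqrt m/8-1/2\ge\sqrt m/16$.
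\end{proof}

\begin{proof}[Proof of Corollary~\ref{xor}]
Let $z$ be uniform on $\{\pm1\}^n$, and let $\omega=(i,j,k,b)$ be uniform on $[n]^3\times\{\pm1\}$. Take
\[
L_z(\omega)=1+bz_iz_jz_k,\qquad G(z,\omega)=(bz_iz_jz_k-1)/2,\qquad\phi(z)=z^{\otimes3}.
\]
Then $\chi=(\ip z{z'}/n)^3$. Khintchine's inequality gives $\E|\chi|^l\le(3l/n)^{3l/2}$. So $\chi$ is $((n/3)^{3/2},d)$-small for every $d$.

Take $m=\lceil n/\epsilon^2\rceil$ and $d=\lfloor c'_\epsilon n^{1/6}\rfloor$, with $c'_\epsilon$ small and $c_\epsilon$ smaller still. With probability $1-o(1)$, Theorem~\ref{fool} gives a point of $\Kc$ with objective at least $1-e^{-d/4}$. By Hoeffding's inequality and a union bound, the true optimum exceeds $\frac12+\epsilon$ with probability at most $2^ne^{-2n}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~McCoy and J.~Tropp. Living on the edge: Phase transitions in convex programs with random data. \emph{Inf.\ Inference}, 2014.
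\bibitem{AV} G.~Arpino and R.~Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. \emph{COLT}, 2023.
\bibitem{BHKKMP} B.~Barak, S.~Hopkins, J.~Kelner, P.~Kothari, A.~Moitra and A.~Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM J.\ Comput.}, 2019.
\bibitem{BB} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{BBHLS} M.~Brennan, G.~Bresler, S.~Hopkins, J.~Li and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. \emph{COLT}, 2021.
\bibitem{BR} J.~Brown-Cohen and P.~Raghavendra. Extended formulation lower bounds for refuting random CSPs. \emph{SODA}, 2020.
\bibitem{CLM} T.~Cai, X.~Li and Z.~Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. \emph{Ann.\ Statist.}, 2016.
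\bibitem{CL} E.~Cand\`es and X.~Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. \emph{Found.\ Comput.\ Math.}, 2014.
\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~Parrilo and A.~Willsky. The convex geometry of linear inverse problems. \emph{Found.\ Comput.\ Math.}, 2012.
\bibitem{CM} J.~Chen and A.~Maleki. Instance optimal sparse recovery from nonlinear observations: A unified framework. arXiv:2609.02120, 2026.
\bibitem{EM} Y.~Eldar and S.~Mendelson. Phase retrieval: Stability and recovery guarantees. \emph{Appl.\ Comput.\ Harmon.\ Anal.}, 2014.
\bibitem{FLWY} J.~Fan, H.~Liu, Z.~Wang and Z.~Yang. Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996, 2018.
\bibitem{HKPRSS} S.~Hopkins, P.~Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm and D.~Steurer. The power of sum-of-squares for detecting hidden structures. \emph{FOCS}, 2017.
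\bibitem{JV} H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.
\bibitem{KMR} P.~Kothari, R.~Meka and P.~Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. \emph{STOC}, 2017.
\bibitem{LRS} J.~Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem{LV} X.~Li and V.~Voroninski. Sparse signal recovery from quadratic measurements via convex programming. \emph{SIAM J.\ Math.\ Anal.}, 2013.
\bibitem{LBP} M.~Lou, G.~Bresler and A.~Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025.
\bibitem{MHWG} C.~Mu, B.~Huang, J.~Wright and D.~Goldfarb. Square deal: Lower bounds and improved relaxations for tensor recovery. \emph{ICML}, 2014.
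\bibitem{OJFEH} S.~Oymak, A.~Jalali, M.~Fazel, Y.~Eldar and B.~Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Trans.\ Inform.\ Theory}, 2015.
\bibitem{PR} A.~Potechin and G.~Rajendran. Sub-exponential time sum-of-squares lower bounds for principal components analysis. \emph{NeurIPS}, 2022.
\bibitem{RSS} P.~Raghavendra, T.~Schramm and D.~Steurer. High-dimensional estimation via sum-of-squares proofs. \emph{Proc.\ ICM}, 2018.
\bibitem{Sol} M.~Soltanolkotabi. Structured signal recovery from quadratic measurements: Breaking sample complexity barriers via nonconvex optimization. \emph{IEEE Trans.\ Inform.\ Theory}, 2019.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{overlap}}\label{app}
Let $\xi$ be one coordinate of a uniform unit vector in $\R^q$. Then $\xi^2/(1-\xi^2)$ is a ratio of independent chi-square variables with $1$ and $q-1$ degrees of freedom. Since $(2j-1)!!\le j^j$, we have
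\begin{equation}\label{sphere}
\E\xi^{2j}\le\Big(\frac jq\Big)^j,\qquad
\E\Big(\frac{\xi^2}{1-\xi^2}\Big)^j=\frac{(2j-1)!!}{\prod_{i=1}^j(q-1-2i)}\le\Big(\frac{2j}q\Big)^j .
\end{equation}
The first bound holds for all $j\ge1$. The second holds for $q\ge10$ and $j\le q/5$, which covers $j\le144d^3$ when $720d^3\le q$.

\paragraph{Part (i).}
Let $S,S'$ be the two supports and put $t=|S\cap S'|$. Given $S$ and $z'$, the overlap $\rho$ has the law of $\|z'_S\|_2\,\xi$ with $q=s$. In this representation
\[
\frac{\rho^2}{1-\rho^2}\le\|z'_S\|_2^2\,\frac{\xi^2}{1-\xi^2}.
\]
The moments of the beta distribution give
\[
\E\big[\|z'_S\|_2^{2j}\,\big|\,t\big]=\prod_{i=0}^{j-1}\frac{t+2i}{s+2i}\le\Big(\frac{t+2j}s\Big)^j .
\]
Put $\kappa=s^2/n'$. The $i$th factorial moment of $t$ is at most $\kappa^i$. The number of partitions of a $j$-set into $i$ blocks is at most $\binom jij^{j-i}$. Hence $\E t^j\le(\kappa+j)^j$, and Minkowski's inequality gives $\E(t+2j)^j\le(\kappa+3j)^j$. With \eqref{sphere},
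\[
\E\Big(\frac{\rho^2}{1-\rho^2}\Big)^j\le\Big(\frac{2j(\kappa+3j)}{s^2}\Big)^j\le\Big(\frac{4j}n+\frac{6j^2}{s^2}\Big)^j\le\Big(\frac{10j^2}{\min(s^2,n)}\Big)^j .
\]

\paragraph{Part (ii).}
Here $\rho=\xi_1\xi_2$ with independent factors, and
\[
\frac{\rho^2}{1-\rho^2}\le\frac{\xi_1^2}{1-\xi_1^2}\cdot\frac{\xi_2^2}{1-\xi_2^2}.
\]
By \eqref{sphere}, the $j$th moment is at most $(4j^2/q^2)^j$.

\paragraph{Part (iii).}
Here $\rho=\xi_1\cdots\xi_k$ with independent factors and $q=p$. By Cauchy--Schwarz and \eqref{sphere}, $\E|\xi_i|^j\le(j/p)^{j/2}$. Since $k\le4$, we get $\E|\rho|^j\le(j^2/p^{k/2})^j$. \qed

\end{document}
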